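# Learning Mixtures of Fixed-Rank Factor Analyzers in Polynomial Time: Density Estimation and Compressive Sensing Without Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mixture of factor analyzers (MFA) describes data in $\mathbb R^N$ by $T$ Gaussians, each having as covariance a matrix of rank at most $d$ plus a positive multiple of the identity. Given independent samples from such a mixture and the bounds $T$ and $d$, we estimate its density to total variation error $\epsilon$ with $(2NT/\epsilon)^{O(d+1)}$ samples and real-arithmetic operations. Nothing further is assumed about the weights, means, loadings or noise levels. The estimate is not itself an MFA, but it can be evaluated and sampled. For a compressive sensing (CS) matrix specified before training, it also gives approximate posterior sampling from noiseless measurements, with the same bound on expected time. The case $d=0$ is a polynomial-time density estimator for arbitrary mixtures of spherical Gaussians, for which the earlier algorithms known to us require superpolynomial time or an assumption on the means.**

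***Index Terms*—Compressive sensing, density estimation, Gaussian mixtures, mixture of factor analyzers, polynomial-time learning, tensor trains.**

## I. Introduction

Signals near a low-dimensional manifold can be recovered from few random measurements, provided the manifold is known [2]. Chen *et al.* [1] proposed to learn the signal model from training data. They cover the manifold with flat Gaussians, fit the mixture by Gibbs sampling, and use its density as a prior for CS inversion. Neighboring Gaussians in such a covering overlap and are nearly parallel, so very different parameters can give almost the same density. The authors therefore argue that the relevant question is whether the model can be learned, rather than whether it can be identified.

Their guarantees, like the sharper measurement bounds in [3], assume that the mixture is given. Posterior sampling is known to be near-optimal for any accurately specified prior [4]. What is missing is the first step: an efficient algorithm that provably learns the prior when there are many overlapping components.

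The literature on Gaussian mixtures does not supply one. Algorithms polynomial in $T$ typically assume separated means [5], [6] or generic parameters [7]. Without such assumptions, the algorithms for general covariances take time at least exponential in $T$ [8]–[10].

The problem is difficult even with no factors and identity covariances. In that case Diakonikolas and Kane [11] estimate the density in time $\mathrm{poly}(NT/\epsilon)+(T/\epsilon)^{O(\log^2T)}$. Gatmiry *et al.* [12] give another quasi-polynomial algorithm, which also handles continuous mixtures with small covering number. Polynomial time was obtained by Liu and Li [6] when the means are separated by $(\log T)^{1/2+c}$, and by Diakonikolas and Kane [13] when all means lie in a ball of radius $O(\sqrt{\log T})$. These four works are the closest to ours.

This paper establishes the following.

- Every MFA of rank at most $d$, with positive isotropic noise in each component, can be learned in total variation in time $(2NT/\epsilon)^{O(d+1)}$. The noise levels may be unknown and unequal. No separation, incoherence, minimum weight or condition number enters the bound.
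- For a sensing matrix fixed before training, the learned density supports posterior sampling from noiseless measurements, with the same bound on expected time.
- The method also learns an arbitrary distribution on $T$ flat pieces observed in Gaussian noise. The time then also depends on the ratio of the size of a piece to its noise level.

Three observations drive the proof. First, adding and subtracting a synthetic noise vector turns one sample into two that are independent given the underlying mean. Second, they remain independent if we discard large feature values in each copy separately. The cross-moment matrix then stays positive semidefinite and of nearly low rank, however badly the truncation distorts distant components. This lets us find a small function space containing the nearby components without isolating them. Third, a likelihood fit can assemble these local spaces into one density.

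Several ingredients are borrowed. The noise splitting is known as Gaussian cloning or data fission [16], [17], and moments of conditionally independent views are a standard tool [18]. Compressing tensors one factor at a time underlies tensor trains [19] and matrix product state tomography [20]. Implicit compression was brought to Gaussian mixtures in [6] and developed in [13]. Testing differences of samples is also from [6]. Squared tensor trains are used as densities in [21], and our likelihood fit follows [22], [23].

Section II introduces the model and the representation of densities. Section III treats CS inversion. Section IV states and proves the learning bounds, and Section V concludes.

## II. Mixture Model and Density Representation

### A. Factor Analyzers and Sources

We study the density

$$p=\sum_{t=1}^T\lambda_t\,\mathcal N(\mu_t,\Sigma_t),\qquad \Sigma_t=A_tA_t^\top+v_tI_N,\qquad A_t\in\mathbb R^{N\times d},\quad v_t>0. \tag{1}$$

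This is the model of [1], with noise precisions $\alpha_t=1/v_t$. Weights and columns may vanish, so $T$ and $d$ are only upper bounds. We may assume $d<N$, since subtracting the smallest eigenvalue of a covariance lowers its rank.

*a) Sources:* A $(T,d)$-*source* is a random vector

$$x=\theta+\sqrt v\,Z,\qquad (\theta,v)\sim\Pi,\qquad Z\sim\mathcal N(0,I)\ \text{independent of }(\theta,v),$$

where $\Pi$ is carried by at most $T$ sets $E_t\times\{v_t\}$. Here $E_t$ is an affine subspace of dimension at most $d$, called a *flat*, and $v_t>0$. We call $(\theta,v)$ an *atom*.

Every MFA is a source. The class is closed under translation, scaling, orthogonal projection and addition of isotropic Gaussian noise. The difference of two independent samples is a $(T^2,2d)$-source.

*b) Cells:* A *cell* is a set of atoms that share one value of $v$ and whose locations $\theta$ lie within distance 1 of a common center.

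*c) Size parameter:* A number $L$ is *admissible* if $\Lambda=e^L$ is an integer and

$$L\ge C_0\big(\log(2T)+(d+1)\log(2N)\big).$$

The letters $c,C$ denote positive absolute constants that may change from line to line. The absolute constant $C_0$ is chosen last and large. In particular $N,T\le\Lambda$, and the atoms with $\|\theta\|\le6\sqrt N$ can be partitioned into at most $T(1+12\sqrt N)^d\le\Lambda$ cells.

*d) Cost and probability:* We count operations on real numbers. Drawing a sample, generating a uniform or Gaussian number, and evaluating an elementary function have unit cost. Symmetric eigendecomposition has polynomial cost.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\Lambda^{O(1)}e^{-\Lambda}$. This property survives a union bound over $\Lambda^{O(1)}$ events. By Hoeffding's inequality, the mean of a random matrix with dimensions and entries bounded by $\Lambda^{O(1)}$ can be estimated w.o.p., to any fixed power of $1/\Lambda$, from $\Lambda^{O(1)}$ draws. Every estimate below uses fresh samples.

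Besides standard Gaussian and chi-square tail bounds, we use the identity

$$\int\frac{\mathcal N(\delta,(1+s)I_n)^2}{\mathcal N(0,I_n)}=(1-s^2)^{-n/2}\exp\Big(\frac{\|\delta\|^2}{1-s}\Big),\qquad |s|<1. \tag{2}$$

We also use Anderson's inequality [24]: among balls of a given radius, the one centered at the mean has the largest Gaussian probability.

### B. Square Roots of Densities and Chain Spaces

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials. The functions $e_k=\mathrm{He}_k\sqrt{\mathcal N(0,1)/k!}$ form an orthonormal basis of $L^2(\mathbb R)$. Their generating function gives

$$\psi_\theta(x):=\sqrt{\mathcal N(x;\theta,I)}=e^{-\|\theta\|^2/8}\prod_{j=1}^N\ \sum_{k\ge0}\frac{(\theta_j/2)^k}{\sqrt{k!}}\,e_k(x_j). \tag{3}$$

Set $D=\lceil5L\rceil$. If $\|\theta\|^2\le L$, the terms of total degree at least $D$ in the product have squared norm

$$\sum_{k\ge D}\frac{(\|\theta\|^2/4)^k}{k!}\le e^{-D+eL/4}\le\Lambda^{-4}. \tag{4}$$

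Write $e=(e_0,\dots,e_{D-1})^\top$. Given matrices $U_1,\dots,U_N$ of compatible sizes with orthonormal columns, define

$$F_0=1,\qquad F_j(x_1,\dots,x_j)=U_j^\top\big(F_{j-1}\otimes e(x_j)\big). \tag{5}$$

The entries of each $F_j$ are orthonormal functions. We call the span of the entries of $F_N$ a *chain space*. Its *width* is the largest length of an $F_j$. A tensor product of chain spaces on consecutive blocks of coordinates is a chain space, of width at most the product of the widths.

A *dictionary* is a list of $\Lambda^{O(1)}$ subspaces of $L^2(\mathbb R^N)$. Up to translation and scaling of $x$, each consists of the functions

$$\sqrt{\mathcal N(x_V;a,\Omega)}\;f(x_{V^\perp}),\qquad f\in\mathcal F. \tag{6}$$

Here $V$ is a subspace of dimension at most $d$, possibly zero. The space $\mathcal F$ is a chain space in orthonormal coordinates on $V^\perp$, with width $\Lambda^{O(1)}$ and $D=O(L)$.

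A nonnegative function $p_1$ is $\beta$-*represented* if $\|p_1-\mathbb Ef^2\|_1\le\beta$ for some random function $f$ that always has norm at most 1 and lies in one of the dictionary spaces. If $f$ is the orthogonal projection of a unit vector $\psi$ onto a subspace $\mathcal F$, then

$$\|\psi^2-f^2\|_1\le\|\psi-f\|_2\,\|\psi+f\|_2\le2\,\mathrm{dist}(\psi,\mathcal F). \tag{7}$$

Thus it suffices to approximate square roots of the component densities.

### C. Density Estimation From a Dictionary

*Lemma 1:* Given a dictionary, samples from any density $p$, and $1/\Lambda\le\eta\le1/5$, one can compute in time $\Lambda^{O(1)}$ a convex combination $q$ of squares of unit vectors of the dictionary spaces such that the following hold w.o.p.

(a) If $0\le p_1\le p$ is $\beta$-represented, then $p_1(S)\le\beta+\sqrt{2q(S)}$ for every measurable set $S$.

(b) If $p$ is $\beta$-represented, then $\|p-q\|_1\le\beta+\sqrt{5\eta+2\beta}$.

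*Proof:* Let $k$ be the sum of the dimensions of the spaces, and let $q_0$ be the average of the squares of their $k$ orthonormal basis functions. Then $q_0>0$ almost everywhere. By Cauchy–Schwarz, $f^2\le kq_0$ for each unit vector $f$ of a dictionary space.

Start with $q=q_0$. We maintain $q\ge\eta q_0$, so that $f^2/q\le R:=k/\eta$. In each round, estimate the quadratic form $f\mapsto\mathbb E_p[f^2/q]$ on each space, with operator-norm error at most $\eta$. Stop if all estimated eigenvalues are at most $1+4\eta$.

Otherwise we have a unit vector $f$ with $\mathbb E_p[f^2/q]\ge1+3\eta$. The density $\tilde q=(1-\eta)f^2+\eta q_0$ satisfies $\mathbb E_p[\tilde q/q]\ge1+\eta$. Replace $q$ by $(1-s)q+s\tilde q$, where $s=\eta/(2R^2)$.

Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, this update raises $\mathbb E_p\log(q/q_0)$ by at least $s\eta-s^2R^2=\eta^2/(4R^2)$. That quantity starts at zero and never exceeds $\log k$. Hence w.o.p. the procedure stops within $\Lambda^{O(1)}$ rounds, and we cut it off at that bound in any case.

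On stopping, $\mathbb E_p[f^2/q]\le1+5\eta$ for all unit vectors of all the spaces. Let $\tilde p=\mathbb Ef^2$ represent $p_1$, and put $\underline p=\min(p_1,\tilde p)$. Then

$$\|p_1-\underline p\|_1\le\beta,\qquad \int\frac{\underline p^2}{q}\le\int\frac{p\,\tilde p}{q}\le1+5\eta .$$

Cauchy–Schwarz gives (a). If $p_1=p$, it also gives $\|\underline p-q\|_1^2\le\int(\underline p-q)^2/q\le5\eta+2\beta$, which proves (b). ∎

## III. Compressive Sensing Using the Learned Density

Let $y=\Phi x$, where $\Phi\in\mathbb R^{m\times N}$ has row space $\mathcal R$. A dictionary is *adapted to* $\Phi$ if, in each space (6), an initial segment of the coordinates on $V^\perp$ spans $(V+\mathcal R)\cap V^\perp$.

*Proposition 1:* The density $q$ of Lemma 1 can be evaluated in time $\Lambda^{O(1)}$ and sampled in expected time $\Lambda^{O(1)}$. If the dictionary is adapted to $\Phi$, then $q(\cdot\mid\Phi x=y)$ can also be sampled in that expected time, for almost every $y$ in the range of $\Phi$.

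*Proof:* Evaluation follows from (5).

We first note how to sample a univariate density that is a Gaussian times a nonnegative polynomial of degree below $2k$. Such a polynomial is a sum of squares. After standardizing the Gaussian, the density is therefore at most $\sum_{i<k}e_i^2$. Mehler's formula states that

$$\sum_{i\ge0}s^ie_i^2=\frac1{1-s}\,\mathcal N\Big(0,\frac{1+s}{1-s}\Big).$$

Taking $s=1-1/k$ bounds the density by $3k\,\mathcal N(0,2k-1)$. Rejection sampling thus needs at most $3k$ trials on average.

Now let $f=w^\top F_n$ be a unit vector of a chain space on $n$ coordinates. The marginal of $f^2$ on the first $j$ coordinates is $F_j^\top R_jF_j$. Here $R_n=ww^\top$, and $R_{j-1}$ is the partial trace of $U_jR_jU_j^\top$ over its second tensor factor. Each successive conditional is a univariate density of the kind just treated. This samples each term of $q$, and hence $q$.

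For inversion, consider the marginal of one term of $q$ on $V+\mathcal R$. By adaptation, it is a Gaussian times a nonnegative polynomial of degree at most $2ND$ that we can evaluate. Fixing $y$ leaves an affine subspace of $V+\mathcal R$ of dimension at most $d$. The restricted polynomial has at most $(2ND+1)^d=\Lambda^{O(1)}$ coefficients, which we find by interpolation.

Gaussian moment formulas now give the posterior weight of each term and its successive conditionals on this affine subspace. Select a term, sample these coordinates, and continue along its chain. ∎

## IV. Bounds on the Cost of Learning

### A. Main Results

*Theorem 1:* There is an algorithm that, given $T$, $d$, $\epsilon\in(0,1/2)$ and independent samples from any density (1), uses

$$(2NT/\epsilon)^{O(d+1)}$$

samples and operations and returns a density $q$. With probability at least $1-\epsilon$, the total variation distance between $p$ and $q$ is at most $\epsilon$. The same bound holds for the time to evaluate $q$ and the expected time to sample it. The constant in the exponent is absolute.

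*Theorem 2:* Suppose that a matrix $\Phi$ is supplied before training. For a new signal $x\sim p$, one can draw $\hat x$ from $q$ conditioned on the measurement $y=\Phi x$, in expected time $(2NT/\epsilon)^{O(d+1)}$.

When training succeeds, the law of $(x,\hat x)$ is within total variation distance $2\epsilon$ of the law given by exact posterior sampling under $p$. Consequently, for every $\rho>0$ and every decoder $\Delta$, including one that knows $p$,

$$\Pr(\|x-\hat x\|>2\rho)\le2\Pr(\|x-\Delta(\Phi x)\|>\rho)+2\epsilon. \tag{8}$$

*Theorem 3:* Consider a $(T,d)$-source whose locations on the $t$th flat have an arbitrary distribution within some ball of radius $\rho\sqrt{v_t}$, where $\rho\ge1$ is given. Then the conclusions of Theorem 1 hold with cost $(2NT\rho/\epsilon)^{O(d+1)}$.

### B. Local Subspace Result

Call an atom *inner* if $\|\theta\|^2\le L$ and $|v-1|\le\Lambda^{-3}$. Let $\mathcal I$ be the set of inner atoms. The central step captures their square-root densities, whatever the rest of the source may be.

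*Proposition 2:* For a $(T,d)$-source and admissible $L$, one can compute in time $\Lambda^{O(1)}$ a chain space $\mathcal F$, in any prescribed orthonormal coordinates, such that w.o.p.

$$\int_{\mathcal I}\mathrm{dist}(\psi_\theta,\mathcal F)^2\,d\Pi\le\Lambda^{-2}.$$

Noise splitting gives independent copies only if the synthetic noise has the right variance. To handle unequal noise levels we use the following test, which is proved in the Appendix.

*Lemma 2:* There are absolute constants $C_1,C_2\ge1$ with the following property. Suppose $N\ge C_2L$, set $r=C_1\sqrt{L/N}$, and fix a set of at least $N/2$ coordinates. There is a test, of cost $\Lambda^{O(1)}$, that reads only those coordinates of a sample $x$ and of fresh auxiliary samples, such that:

(a) given any inner atom, it accepts with probability at least $1/2$;

(b) the probability that it accepts and $|v-1|>r$ is at most $C\Lambda^{-51}$.

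### C. Proof of Proposition 2

Let $b=\lceil4C_1^2\rceil$. Enlarge $C_2$ so that $N\ge C_2L$ implies $r\le1/10$ and $N\ge\max(b,100L)$.

If $N<C_2L$, take the span of all Hermite products of total degree below $D$. This is a chain space of width at most $2^{N+D}=\Lambda^{O(1)}$, and (4) proves the claim.

Otherwise, divide the coordinates into $b$ consecutive blocks of size at most $2N/b$. We construct a chain space on each block and take their tensor product. Since $b$ is an absolute constant, the width remains polynomial.

Fix a block, number its coordinates $1,\dots,n$, and mark restriction to it by a superscript $\circ$. Our choice of $b$ gives

$$r^2n\le L/2. \tag{9}$$

Set $K=2\Lambda^{35}$ and $B^2=K\Lambda^7$.

*1) Construction.* Apply Lemma 2 to the coordinates outside the block. Given the atom, acceptance is independent of $x^\circ$. Denote its probability by $\pi(\theta,v)$. Form two copies

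$$z^\pm=x^\circ\pm g,\qquad g\sim\mathcal N(0,(1-r)I_n).$$

With $\omega=2-r$, define the vectors in $\mathbb R^D$

$$h(z)=\Big(\frac{(\sqrt\omega/2)^k\,\mathrm{He}_k(z/\sqrt\omega)}{\sqrt{k!}}\Big)_{k<D},\qquad \varphi(a)=\Big(\frac{(a/2)^k}{\sqrt{k!}}\Big)_{k<D}.$$

They satisfy $\mathbb Eh(z)=\varphi(a)$ when $z\sim\mathcal N(a,\omega)$.

Suppose $U_1,\dots,U_{j-1}$ have been chosen, each with at most $K$ columns, and condition on them. Define isometries by $W_0=1$ and $W_i=(W_{i-1}\otimes I_D)U_i$. Put

$$\xi(z)=(W_{j-1}\otimes I_D)^\top\bigotimes_{i\le j}h(z_i),\qquad \zeta(\theta)=(W_{j-1}\otimes I_D)^\top\bigotimes_{i\le j}\varphi(\theta_i).$$

The vector $\xi(z)$ has at most $KD$ entries. It is computed by the recursion (5) with $h$ in place of $e$, so the large tensors are never formed. Let

$$\bar\xi(z)=\xi(z)\,\mathbf 1\{\|\xi(z)\|\le B,\ \|z\|\le3\sqrt N\},\qquad M=\mathbb E\big[\mathbf 1\{\text{accept}\}\,\bar\xi(z^+)\bar\xi(z^-)^\top\big].$$

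The matrix $M$ is symmetric. Compute a symmetric estimate $\hat M$ that w.o.p. satisfies $\|\hat M-M\|\le\Lambda^{-9}$. Let the columns of $U_j$ be orthonormal eigenvectors for its $K$ largest eigenvalues, or a full eigenbasis if its size is at most $K$.

Write $Q=I-U_jU_j^\top$. We shall prove that

$$\int_{\mathcal I}\|Q\zeta(\theta)\|^2\,d\Pi\le C\Lambda^{-4}. \tag{10}$$

We may assume $Q\ne0$.

*2) Truncation barely affects inner atoms.* Let $\bar\zeta(\theta,v)=\mathbb E[\bar\xi(z^+)\mid\theta,v]$. First take $v=1$ and $\|\theta\|^2\le L$, so that $\mathbb E\xi(z^+)=\zeta(\theta)$.

Let $\mathsf T_s$ multiply the Hermite terms of total degree $k$ by $s^k$. Nelson's inequality [25] states that $\|\mathsf T_sf\|_3\le\|f\|_2$ under the standard Gaussian measure whenever $s^2\le1/2$.

For a unit vector $u$, we have $\langle u,\xi(z)\rangle=(\mathsf T_sf)(z/\sqrt\omega)$ with $\|f\|_2=1$ and $s^2=\omega/4\le1/2$. The likelihood ratio of $\mathcal N(\theta^\circ/\sqrt\omega,I)$ to the standard Gaussian has $L^3$ norm $e^{\|\theta^\circ\|^2/\omega}\le\Lambda$. Hölder's inequality therefore gives

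$$\mathbb E\langle u,\xi(z^+)\rangle^2\le\Lambda. \tag{11}$$

The probability of truncation is thus at most $KD\Lambda/B^2+e^{-N/2}\le2\Lambda^{-5}$. By Cauchy–Schwarz and (11), truncation changes the mean by at most $C\Lambda^{-2}$ in each unit direction.

Next let $|v-1|\le\Lambda^{-3}$. By (2), the law of $z^+$ has chi-square divergence at most $\Lambda^{-5}$ from its law at $v=1$. Another application of Cauchy–Schwarz and (11) yields

$$\|\bar\zeta(\theta,v)-\zeta(\theta)\|\le C\Lambda^{-2}\quad\text{on }\mathcal I. \tag{12}$$

*3) Other atoms cannot cancel the inner ones.* Let

$$\mathcal G=\{|v-1|\le r,\ \|\theta^\circ\|\le6\sqrt N\}\supset\mathcal I,$$

and let $M_{\mathcal G}$ be the contribution of these atoms to $M$.

Lemma 2(b) controls the atoms with $|v-1|>r$. For any other atom outside $\mathcal G$, projection onto the direction of $\theta^\circ$ shows that $\Pr(\|z^+\|\le3\sqrt N)\le e^{-N}$. Hence

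$$\|\hat M-M_{\mathcal G}\|\le\Lambda^{-9}+CB^2\Lambda^{-51}\le C\Lambda^{-9}. \tag{13}$$

For an atom in $\mathcal G$, write $x^\circ=\vartheta+\sqrt{1-r}\,Z_1$, where $\vartheta=\theta^\circ+\sqrt{v-1+r}\,Z_0$ and $Z_0,Z_1$ are independent standard Gaussians. Given $\vartheta$, the copies $z^+$ and $z^-$ are independent and identically distributed. Jensen's inequality then gives

$$\mathbb E[\bar\xi(z^+)\bar\xi(z^-)^\top\mid\theta,v]\succeq\bar\zeta\bar\zeta^\top\succeq0.$$

Together with Lemma 2(a), this implies

$$M_{\mathcal G}\succeq\frac12\int_{\mathcal I}\bar\zeta\bar\zeta^\top\,d\Pi. \tag{14}$$

*4) There are few large eigenvalues.* Partition $\mathcal G$ according to at most $\Lambda$ cells of the source restricted to the block. For a cell with center $\theta_0$ and noise level $v$, put $\gamma=\mathcal N(\theta_0,(v+1-r)I_n)$.

Given an atom of this cell, corresponding coordinates of $z^+$ and $z^-$ have correlation $(v-1+r)/(v+1-r)\in[0,r]$. Apply (2) to their normalized sum and difference. The density of $(z^+,z^-)$ relative to $\gamma\otimes\gamma$ then has squared $L^2(\gamma\otimes\gamma)$ norm at most

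$$(1-r^2)^{-n}e^{1/(1-r)}\le e^{L+2}\le\Lambda^2,$$

by (9). The same bound holds after averaging over the cell with weights proportional to $\pi\,d\Pi$.

Regard the averaged density as the kernel of an operator $\mathsf K$ on $L^2(\gamma)$. Its Hilbert–Schmidt norm is at most $\Lambda$. It is therefore the sum of an operator of rank at most $\Lambda^{34}$ and an operator of norm at most $\Lambda^{-16}$.

The cell contributes to $M_{\mathcal G}$ its accepted mass times $\mathsf X\mathsf K\mathsf X^*$, where $\mathsf Xf=\int\bar\xi f\,d\gamma$. The Hilbert–Schmidt norm of $\mathsf X$ is at most $B$.

Summing over cells, $M_{\mathcal G}$ is a matrix of rank at most $\Lambda^{35}=K/2$ plus a matrix of nuclear norm at most $B^2\Lambda^{-16}$. Its $(K+1)$st eigenvalue is thus at most $2B^2\Lambda^{-16}/K=2\Lambda^{-9}$. By (13) and Weyl's inequality,

$$\|QM_{\mathcal G}Q\|\le C\Lambda^{-9}. \tag{15}$$

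*5) Proof of (10).* Delete the entries of total degree at least $D$ from $\bigotimes_{i\le j}\varphi(\theta_i)$. On each flat, what remains is a vector-valued polynomial of degree below $D$ in at most $d$ variables. Its values over all flats span a space of dimension at most $T2^{D+d}\le\Lambda^5$.

By (4) and (12), there is consequently a subspace $S$ of the range of $Q$, of dimension at most $\Lambda^5$, such that $\mathrm{dist}(Q\bar\zeta,S)\le C\Lambda^{-2}$ on $\mathcal I$. Let $P_S$ be the projection onto $S$. Then (14) and (15) give

$$\int_{\mathcal I}\|Q\bar\zeta\|^2\,d\Pi\le C\Lambda^{-4}+2\,\mathrm{tr}(P_SM_{\mathcal G})\le C\Lambda^{-4}.$$

Using (12) once more proves (10).

*6) The errors add.* The vectors $e^{-\theta_i^2/8}\varphi(\theta_i)$ have norm at most 1. Let $\Delta_j(\theta)$ be the distance of their tensor product over $i\le j$ from the range of $W_j$. That range is contained in the range of $W_{j-1}\otimes I_D$, so Pythagoras' theorem gives

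$$\Delta_j(\theta)^2\le\Delta_{j-1}(\theta)^2+\|Q\zeta(\theta)\|^2.$$

Squared errors are likewise subadditive across blocks. Summing (10) over all coordinates and using (3) and (4), we obtain

$$\int_{\mathcal I}\mathrm{dist}(\psi_\theta,\mathcal F)^2\,d\Pi\le CN\Lambda^{-4}\le\Lambda^{-2}.\qquad∎$$

### D. Locating the Cells

Proposition 2 needs an origin within $O(\sqrt L)$ of the atoms of interest, whereas a sample lies about $\sqrt N$ from its atom. We close this gap by applying Proposition 2 to differences of samples, for which zero is a suitable origin.

*Proposition 3:* There is an absolute constant $C_3$ with the following property. For a $(T,d)$-source and admissible $L$, one can compute in time $\Lambda^{O(1)}$ a list of translated chain spaces, in any prescribed orthonormal coordinates. For each fixed cell $\mathcal C$ with $\Pi(\mathcal C)\ge1/\Lambda$ and noise level $|v-1|\le\Lambda^{-C_3}$, w.o.p. some member $\mathcal F$ of the list satisfies

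$$\int_{\mathcal C}\mathrm{dist}(\psi_\theta,\mathcal F)^2\,d\Pi\le\Lambda^{-2}.$$

*Proof:* It suffices to list $\Lambda^{O(1)}$ points, one of which is within $C\sqrt L$ of the center of $\mathcal C$. We then take each point as origin and apply Proposition 2 with $L$ replaced by $kL$, for a sufficiently large absolute integer $k$. We set $C_3=3k$.

If $N\le CL$, a list of $\Lambda^3$ samples has the required property w.o.p. We may therefore assume that $N/L$ exceeds a large constant.

*1) A test for pairs.* For independent samples $x,x'$, the difference $z=x-x'$ has atom $(\delta,u)=(\theta-\theta',v+v')$. Fix a large absolute integer $A$. For $a=1,\dots,N$, define

$$\mathcal B_a=\{u\le8,\ aAL\le\|\delta\|^2\le2aAL\},\qquad z_a=z+\sqrt a\,g_a,$$

where the $g_a$ are fresh standard Gaussians.

For each $\sigma^2=a(1+\Lambda^{-6A})^i\in[a,9a]$, apply Proposition 2 with parameter $2AL$ to the source $z_a/\sigma$. Rescale the resulting spaces and collect them in a dictionary. Apply Lemma 1 to this dictionary and the law of $z_a$, with $\eta=1/5$, to obtain a density $q_a$. Condition on the success of these computations.

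Write $\gamma_a=\mathcal N(0,(a+2)I)$. We *accept* the pair $(x,x')$ if

$$\|z\|\le2\sqrt N\qquad\text{and}\qquad q_a(z_a)\le\Lambda^3\gamma_a(z_a)\ \text{ for every }a. \tag{16}$$

*2) Pairs from $\mathcal C$ are accepted.* Under $\gamma_a$, the $a$th density condition fails with probability at most $\Lambda^{-3}$, by Markov's inequality. If both atoms lie in $\mathcal C$, then $\|\delta\|\le2$ and $|u-2|\le2\Lambda^{-3}$. By (2) and Cauchy–Schwarz, that condition then fails with probability at most $C\Lambda^{-3/2}$. The norm condition fails with probability at most $e^{-cN}$. Hence

$$\Pr(\text{accept}\mid\text{both atoms lie in }\mathcal C)\ge0.99. \tag{17}$$

*3) Distant pairs are rejected.* Call a pair *distant* if $u>8$ or $\|\delta\|^2>AL$. Let $p_1$ be the part of the density of $z_a$ contributed by $\mathcal B_a$.

Every atom of $\mathcal B_a$ becomes inner in one of the applications of Proposition 2. At most $T^2$ applications are needed to cover them all, since $u$ takes at most $T^2$ values. By (7), and by (2) for the rounding of the variance, $p_1$ is $\beta$-represented with

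$$\beta\le2T\Lambda^{-2A}+C\sqrt N\,\Lambda^{-6A}\le\Lambda^{-A}.$$

The locations $\delta$ lie in at most $T^2$ linear subspaces of dimension at most $2d+1$. Let $H$ be the set of points whose projection onto at least one of these subspaces has norm at least $\frac12\sqrt{aAL}$.

For $A$ large, a standard Gaussian in dimension at most $2d+1$ has norm above $\sqrt{AL}/6$ with probability at most $\Lambda^{-A/100}$. Both $u+a$ and $a+2$ are at most $9a$. It follows that

$$p_1(H^c)\le\Lambda^{-A/100},\qquad \gamma_a(H)\le\Lambda^{2-A/100}.$$

Let $S=\{q_a\le\Lambda^3\gamma_a\}$. Applying Lemma 1(a) to $S\cap H$ gives, for $A$ large,

$$p_1(S)\le p_1(H^c)+\beta+\sqrt{2\Lambda^3\gamma_a(H)}\le\Lambda^{-6}.$$

A distant pair outside all the sets $\mathcal B_a$ has either $u>8$, or $u\le8$ and $\|\delta\|^2>2NAL$. It passes the norm condition with probability at most $e^{-cN}$. In the first case this follows from Anderson's inequality, and in the second from projection onto $\delta$. Thus

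$$\Pr(\text{accepted and distant})\le2\Lambda^{-5}. \tag{18}$$

*4) Averaging accepted partners.* Draw $(\theta,v,x)$ conditionally on $(\theta,v)\in\mathcal C$. By (17), (18), Markov's inequality and a Gaussian tail bound, the following hold together with probability at least $1/2$:

- the conditional acceptance probability $\alpha$ of a fresh partner is at least $1/(2\Lambda)$;
- the conditional probability of an accepted distant partner is at most $20\Lambda^{-4}$;
- $\|x-\theta\|\le2\sqrt N$.

Fix such a draw. Accepted partners satisfy $\|x'-\theta\|\le4\sqrt N$. Writing $x'=\theta'+\sqrt{v'}Z'$, we obtain for every unit vector $w$

$$\mathbb E[\langle w,x'-\theta\rangle;\text{accept}]\le\alpha\sqrt{AL}+\sqrt8\,\mathbb E[|\langle w,Z'\rangle|;\text{accept}]+80\sqrt N\Lambda^{-4}\le C\alpha\sqrt L.$$

Here we used that the absolute value of a standard Gaussian has integral at most $C\alpha\sqrt{\log(2/\alpha)}$ over any event of probability $\alpha$.

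The mean of the accepted partners is therefore within $C\sqrt L$ of $\theta$. These partners lie within $2\sqrt N$ of $x$, so $\Lambda^{O(1)}$ trials estimate their mean to within distance 1 w.o.p.

Repeat this for $\Lambda^3$ independent samples $x$, discarding any that have no accepted partner. Each sample is suitable with probability at least $1/(2\Lambda)$, so the resulting list has the required property w.o.p. ∎

### E. Proofs of Theorems 1–3

The remaining obstacle is that the loadings may be arbitrarily large, in which case no cell has appreciable mass. We remove the long directions of each component using a few of its samples.

*Proof of Theorem 1:* Set $\eta=c\epsilon^2$. Choose an admissible $L$ of order $(d+1)\log(2NT/\epsilon)$, with a sufficiently large constant. Call component $t$ *heavy* if $\lambda_t\ge\eta/T$.

*1) Rough guesses.* A *guess* consists of $2d+3$ samples $x_0,\dots,x_{2d+2}$. From it, form

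$$g_i=\frac{x_{2i}-x_{2i-1}}{\sqrt2},\qquad G=[g_1,\dots,g_d],\qquad V=\mathrm{range}(G),\qquad s=\|P_{V^\perp}g_{d+1}\|^2.$$

If $d=0$, then $G$ is empty and $V=\{0\}$. With $\kappa=CN^4$, call the guess *good for* $t$ if

$$\kappa^{-1}(GG^\top+v_tI)\preceq\Sigma_t\preceq\kappa(GG^\top+v_tI), \tag{19}$$

$$\|\Sigma_t^{-1/2}(x_0-\mu_t)\|^2\le10N,\qquad s/\Lambda\le v_t\le s\Lambda. \tag{20}$$

Suppose all the samples come from component $t$. We claim that the guess is good with probability at least $1/2$.

Indeed, $G=A_tY+\sqrt{v_t}\,Z$ for standard Gaussian matrices $Y\in\mathbb R^{d\times d}$ and $Z\in\mathbb R^{N\times d}$. Each row of $Y^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$. So with probability at least $0.9$, we have $\|Y^{-1}\|^2\le CN^3$ and $\|Y\|^2,\|Z\|^2\le CN$. Then (19) follows from

$$A_tA_t^\top\preceq2\|Y^{-1}\|^2\big(GG^\top+v_t\|Z\|^2I\big),\qquad GG^\top\preceq2\|Y\|^2A_tA_t^\top+2v_t\|Z\|^2I.$$

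The first condition in (20) holds with probability at least $0.9$ by Markov's inequality. Given (19), the vector $P_{V^\perp}g_{d+1}$ is a centered Gaussian on the nonzero space $V^\perp$, with covariance between $v_tI$ and $\kappa v_tI$. The second condition therefore fails with probability at most $\Lambda^{-1/2}+\kappa N/\Lambda$. This proves the claim.

A guess is thus good for a given heavy component with probability at least $\frac12(\eta/T)^{2d+3}\ge1/\Lambda$. Draw $\Lambda^2$ guesses. W.o.p., every heavy component has a good one.

*2) The dictionary.* For each guess, try every $\hat v$ in a geometric grid of ratio $1+\Lambda^{-C_3}$ covering $[s/\Lambda,s\Lambda]$. Translate and scale so that $x_0=0$ and $\hat v=1$. In these units, write

$$\Gamma=GG^\top+I=\Gamma_V\oplus I_{V^\perp},\qquad \rho^2=\frac{22\kappa N}{\eta},\qquad \tau=\frac{\eta}{\kappa N},\qquad \Omega=I_V+\tau\Gamma_V.$$

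Let $\mathcal A$ be a grid in $V$ that approximates every point of the ball of radius $\rho$ to within $\eta\sqrt\tau$, both measured in the norm $\|\Gamma_V^{-1/2}\,\cdot\,\|$. It has $(2N/\eta)^{O(d)}$ points.

Apply Proposition 3 to fresh samples projected onto $V^\perp$. For each returned space $\mathcal F$ and each $a\in\mathcal A$, add $\sqrt{\mathcal N(a,\Omega)}\otimes\mathcal F$ to the dictionary, expressed in the original units. The total cost is $\Lambda^{O(1)}$.

*3) The dictionary represents $p$.* Fix a heavy component, a good guess for it, and a grid value for which $|v_t-1|\le\Lambda^{-C_3}$ after scaling. By (19),

$$\Sigma_t\preceq\Sigma_t':=\Sigma_t+\tau(\Gamma_V\oplus0)\preceq(1+2\eta/N)\Sigma_t.$$

Replacing $\Sigma_t$ by $\Sigma_t'$ therefore changes the component by at most $C\eta$ in $L^1$. With $\theta=\mu_t+A_tw$ and $w\sim\mathcal N(0,I_d)$, the new component is

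$$\mathbb E_\theta\big[\mathcal N(\theta_V,v_tI_V+\tau\Gamma_V)\otimes\mathcal N(\theta_{V^\perp},v_tI)\big]. \tag{21}$$

By (19) and (20), $\mathbb E\|\Gamma^{-1/2}\theta\|^2\le2\kappa(10N+d)$. Hence $\|\Gamma^{-1/2}\theta\|\le\rho$ except with probability $\eta$. For such $\theta$, we have $\|\theta_{V^\perp}\|\le\rho$. Moreover, for some $a\in\mathcal A$, the integrand in (21) is within $C\eta$ in $L^1$ of

$$\mathcal N(a,\Omega)\otimes\psi_{\theta_{V^\perp}}^2.$$

The possible values of $\theta_{V^\perp}$ fall into at most $(3\rho)^d$ cells of the projected source. Our choice of $L$ ensures that $T(3\rho)^d\le\eta\Lambda$. Over all heavy components, the cells of mass below $1/\Lambda$ therefore account for probability at most $\eta$.

For every other cell, Proposition 3 supplies a space with integrated squared error at most $\Lambda^{-2}$. These errors sum to at most $1/\Lambda\le\eta^2$. Components that are not heavy have total weight at most $\eta$.

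Assign the zero function to all discarded atoms, and use (7) for the others. This shows that $p$ is $C\eta$-represented.

*4) Fitting.* Lemma 1(b) now returns $q$ with $\|p-q\|_1\le C\sqrt\eta\le\epsilon$. The failure probability is at most $\Lambda^{O(1)}e^{-\Lambda}\le\epsilon$, and the cost is $\Lambda^{O(1)}=(2NT/\epsilon)^{O(d+1)}$. Proposition 1 provides evaluation and sampling. ∎

*Proof of Theorem 2:* For each guess, choose coordinates on $V^\perp$ adapted to $\Phi$. Proposition 1 then gives the sampler.

The law $p(dy)\,q(dx\mid y)$ is within total variation distance $\epsilon$ of the joint law of $(y,x)$ under $q$, and hence within $2\epsilon$ of the joint law under $p$. So the two posteriors differ by at most $2\epsilon$ on average over $y$, which is the stated comparison.

An exact posterior sample has the same joint law with $y$ as $x$ does. As in [4], the triangle inequality through $\Delta(y)$ now gives (8). ∎

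*Proof of Theorem 3:* Take $L$ of order $(d+1)\log(2NT\rho/\epsilon)$. A guess now consists of two samples, with $V=\{0\}$ and $s=\|x_1-x_2\|^2$. If both come from component $t$, Anderson's and Markov's inequalities give $s/\Lambda\le v_t\le s\Lambda$ with probability at least $1/2$.

After scaling by the nearest grid value $\hat v$, the component occupies at most $(C\rho)^d$ cells. Proposition 3, the cell count in step 3 and Lemma 1(b) apply as before. ∎

### F. Discussion of the Bounds

At $d=0$, Theorem 1 replaces the quasi-polynomial costs of [11], [12] for finite mixtures by a polynomial one. It removes the radius restriction of [13] and permits unknown, unequal variances. For every fixed $d>0$, the cost is polynomial in the number of components and independent of the ratios $\|A_t\|^2/v_t$. Large ratios are the regime that motivates the model in [1].

Polynomial dependence on $d$ should not be expected. In $\mathbb R^{d+1}$, for a unit vector $u$ and $0<v<1$, the covariance

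$$I-(1-v)uu^\top=(1-v)(I-uu^\top)+vI$$

has the form (1). Mixtures with such a common covariance are the instances used to prove superpolynomial lower bounds for statistical query algorithms [14] and hardness under lattice assumptions [15]. Those results do not show that our exponent is optimal. In particular, they leave open a cost of the form $f(d)\,\mathrm{poly}(N,T,1/\epsilon)$.

The constant in our exponent is very large, so the algorithm is a complexity result rather than a practical replacement for Gibbs sampling. It requires samples from the stated model. It estimates the density and does not recover the parameters, the ranks or the number of components.

## V. Conclusion

For fixed rank and positive isotropic noise in each component, a mixture of factor analyzers can be learned in polynomial time even when its components overlap arbitrarily. For a sensing matrix given before training, the learned density also yields approximate posterior sampling from noiseless measurements in expected polynomial time. Both stages of the program proposed in [1], learning the prior and inverting the measurements, thus admit efficient algorithms with guarantees. It remains open whether an estimate that is itself a small MFA can be found at the same cost.

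## Appendix

*Proof of Lemma 2:* Restrict all vectors to the chosen $n\ge N/2$ coordinates. Draw $\Lambda^{52}$ fresh reference samples $x'$. Accept $x$ if

$$\big|\|x\|^2-n\big|\le C_4\sqrt{Ln}\qquad\text{and}\qquad\langle x,x'\rangle\le C_4\sqrt L\,\|x'\|\ \text{ for every }x'. \tag{22}$$

For an inner atom, expand $\|x\|^2=\|\theta\|^2+2\sqrt v\langle\theta,Z\rangle+v\|Z\|^2$. The first condition holds with probability at least $0.9$ if the absolute constant $C_4$ is large.

Given $x'$, the variable $\langle x,x'\rangle/\|x'\|$ is Gaussian with mean at most $\sqrt L$ and variance at most 2. For $C_4$ large, a union bound gives the second condition with probability at least $0.9$. This proves (a).

For (b), take $C_2$ so large that $C_4\sqrt{Ln}\le n/10$ and the bounds $e^{-cn}$ below are at most $\Lambda^{-51}$. If $v>2$, Anderson's inequality bounds the acceptance probability by $e^{-cn}$. If $v\le2$ and $\|\theta\|>3\sqrt n$, projection onto $\theta$ gives the same bound.

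Partition the remaining atoms into at most $\Lambda$ cells. Call a reference sample $x'=\theta'+\sqrt vZ'$ *useful* for its cell if $\|Z'\|\le2\sqrt n$ and $\langle Z',\theta'\rangle\ge0$. Given its atom, this has probability at least $1/3$. A useful sample satisfies $\|x'\|\le6\sqrt n$ and, for every $\theta$ in the same cell,

$$\langle\theta,x'\rangle\ge\|\theta'\|^2-12\sqrt n\ge\|\theta\|^2-24\sqrt n.$$

If the cells have masses $w_i$, the probability that the atom of $x$ lies in a cell with no useful reference is at most

$$\sum_iw_i(1-w_i/3)^{\Lambda^{52}}\le3\Lambda^{-51}.$$

Otherwise, fix a useful reference $x'$. Except with probability $C\Lambda^{-51}$ over the noise in $x$,

$$\langle x,x'\rangle\ge\|\theta\|^2-C\sqrt{Ln},\qquad\big|\|x\|^2-\|\theta\|^2-vn\big|\le C\sqrt{Ln}.$$

The second condition in (22) then forces $\|\theta\|^2\le C\sqrt{Ln}$. The first condition in turn forces $|v-1|\le C\sqrt{L/n}\le C_1\sqrt{L/N}$. This proves (b). ∎
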